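# Inferentially-Private Information with Several Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data holder wants to disclose a binary state while protecting a correlated secret with $n$ values. For a known prior, Wang, Zheng, Lin, Fanti and Wu showed that every Blackwell-optimal $\varepsilon$-inferentially-private information structure can be realized with $3n+1$ signals, and that the optimal structure is unique when $n=2$. We show how far these results extend when privacy must hold under a set of full-support priors, and informativeness is measured under one of them, the reference prior. Fix $\varepsilon>0$. With $m\ge2$ priors, the worst-case number of signals lies between $\lfloor n/m^2\rfloor^m$ and $(14m^2n)^m$, so it is of order $n^m$ for fixed $m$. The lower bound holds with arbitrarily close priors. For a binary secret and an open set of reference priors, an arbitrarily small disc of priors gives infinitely many inequivalent optimal structures, some needing a continuum of signals. Finally, for fixed rational $e^\varepsilon$, computing the exact optimal quadratic utility is NP-hard. It takes polynomial time for fixed $m$, and under the Exponential Time Hypothesis the exponent cannot be $o(m)$.

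## 1 Introduction

A public report often says something about facts that its author would rather withhold. A lender that announces whether an applicant is creditworthy, for example, also gives evidence about the applicant's health. *Inferential privacy* [6] limits how far such evidence can move an observer's beliefs. The guarantee depends on the joint distribution of the reported and the protected quantities. That distribution is usually estimated, so a careful designer wants the guarantee under every plausible prior.

We consider a *state* $Y\in\{0,1\}$, a *secret* $S$ with $n$ values, and an *output signal* $T$. The signal should be as informative as possible about $Y$, in the Blackwell order, while remaining $\varepsilon$-inferentially private about $S$.

Wang et al. [17] found that with a single prior the optimal structures are simple. Each can be realized with at most $3n+1$ signals, and the pair $(S,T)$ determines $Y$. For a binary secret, one structure with at most four signals is best for every decision maker. They close by asking which optimality guarantees survive when the prior is not known, as in pufferfish privacy [11].

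We study this question by requiring privacy under a set of priors. For every $\varepsilon>0$ we prove the following.

1. **Each prior can multiply the number of signals by order $n$.** With $m\ge2$ priors, some Blackwell-optimal structure needs $\lfloor n/m^2\rfloor^m$ signals or more, and none needs more than $(14m^2n)^m$ (Theorem 4.1). Two arbitrarily close priors already rule out a linear bound. About $\sqrt{n/2}$ priors can force $2^{\Omega(\sqrt n)}$ signals.

2. **A binary secret can need a continuum of signals.** For an open set of reference priors and every sufficiently small disc around such a prior, we give an infinite-dimensional family of inequivalent Blackwell-optimal structures (Theorem 5.1). Uniqueness, finiteness and the determination of $Y$ by $(S,T)$ all fail. With $m$ priors, the worst-case number of signals is between $m-1$ and $4m+4$.

3. **The exponent also appears in the cost of exact optimization.** For quadratic utility and fixed rational $e^\varepsilon$, deciding whether a given utility is attainable is NP-complete. On inputs of length $I$ it can be done in time $I^{O(m)}$, but not in time $I^{o(m)}$ unless the Exponential Time Hypothesis (ETH) fails (Theorem 6.1).

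**Related work.** He, Sandomirskiy and Tamuz [8] and Strack and Yang [16] study perfect privacy. Xu and Zhao [18, 19] describe Blackwell frontiers under more general constraints, including inferential privacy, for a fixed joint distribution of state and secret.

Our constraint is a case of pufferfish privacy [11]. It coincides with the robust local differential privacy of Lopuhaä-Zwakenberg and Goseling [12], who also evaluate utility under a reference prior. They optimize over a polyhedral approximation by vertex enumeration, extending the linear program of Kairouz, Oh and Viswanath [10], and note that this is infeasible for large alphabets. Diaz et al. [4] bound the utility cost of robustness for other privacy measures.

Hardness is known for the privacy funnel [2] and for locally private channels with a growing number of hypotheses [15]. In our hardness result the state is a single bit. Ravi [15] also combines dual prices with a separation routine when the number of hypotheses is fixed, and our algorithm follows the same outline. Price certificates are standard in information design [5].

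**Relation to Wang et al. [17].** Their bound comes from three regions of the secret–signal grid that move monotonically as the posterior decreases. With several priors, a signal also carries one likelihood level for each prior. Our main construction makes the differences between these levels behave like the digits of a counter, each running through its values many times. It is inspired by the bad parametric flow instances of Zadeh [20] and Carstensen [3], and by Matsui's use of a polyhedral approximation of a square to prove hardness [13].

## 2 Problem Formulation

Let $\Theta$ be a set of full-support distributions of $(S,Y)$, containing a *reference prior* $\mathbb P$. Write $p_s=\mathbb P(S=s)$ and $q_s=\mathbb P(Y=1\mid S=s)$. A *mechanism* is a Markov kernel from $(S,Y)$ to a standard Borel signal space. Together with $\mathbb P$, it defines an information structure. Throughout, $\lambda=e^\varepsilon>1$.

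### 2.1 Privacy Metric

**Definition 2.1.** A mechanism is *private* if
$$\mathbb P'(T\in E\mid S=s)\le\lambda\,\mathbb P'(T\in E\mid S=s')$$
for every $\mathbb P'\in\Theta$, every event $E$, and all $s,s'$.

For $|\Theta|=1$ this is the constraint of [17]. When $\Theta$ is finite, we list it as $\mathbb P^0=\mathbb P,\mathbb P^1,\dots,\mathbb P^d$ and put $m=d+1$ and $q_s^j=\mathbb P^j(Y=1\mid S=s)$.

### 2.2 Informativeness and Utility

Let $q_T=\mathbb P(Y=1\mid T)$. A signal $T'$ *dominates* $T$ if $\mathbb E\,u(q_{T'})\ge\mathbb E\,u(q_T)$ for every continuous convex utility $u$. Equivalently, the signals can be coupled so that $\mathbb E[q_{T'}\mid T]=q_T$ [1]. They are *equivalent* if their posteriors have the same law.

**Definition 2.2.** A private mechanism is *Blackwell optimal* if every private mechanism dominating it is equivalent to it. It *needs* $k$ signals if the law of $q_T$ has $k$ support points. Let $N_\varepsilon(n,m)$ be the largest number of signals needed by a Blackwell-optimal mechanism with $n$ secrets and at most $m$ priors.

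Merging signals with equal posteriors preserves privacy, so $k$ is the least alphabet size of an equivalent private mechanism. The equivalent transformations of [17] also preserve posteriors about $S$. Our lower bounds therefore apply to that stricter notion too.

## 3 Geometric View of Information Structures

Following [17], picture a grid with one row per secret and one column per signal. Color the event $Y=1$ yellow and the event $Y=0$ white. The *column* of a signal $t$ is $c=(x_s,y_s)_s$, where
$$x_s=\mathbb P(T=t,Y=1\mid S=s),\qquad y_s=\mathbb P(T=t,Y=0\mid S=s).$$
A mechanism is a family of nonnegative columns summing to $c^{\rm tot}=(q_s,1-q_s)_s$. For general signal spaces, columns are densities and sums are integrals.

The yellow and white masses of a column are $X=\sum_sp_sx_s$ and $W=\sum_sp_sy_s$. Its posterior is $X/(X+W)$. Under prior $j$, the width of cell $s$ is
$$l_{sj}=\rho_{sj}x_s+\sigma_{sj}y_s,\qquad \rho_{sj}=\frac{q_s^j}{q_s},\quad \sigma_{sj}=\frac{1-q_s^j}{1-q_s}.$$
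A column satisfies the privacy constraint exactly when there are *levels* $L=(L_0,\dots,L_d)$ with
$$x_s,y_s\ge0,\qquad L_j\le l_{sj}\le\lambda L_j\qquad\text{for all }s,j.\tag{1}$$
Let $\mathcal C$ be the cone of such private columns. Once $L$ is fixed, each cell ranges independently over a polygon $P_s(L)$.

A *price* is a linear function $\Lambda$ on columns. The *profit* of an *action* $(r_1,r_0)\in\mathbb R^2$ is $r_1X+r_0W-\Lambda$. The action *certifies* a nonzero column $c$ if:

- its profit is nonpositive on $\mathcal C$ and zero at $c$;
- every nonzero private column of zero profit has the same posterior as $c$.

**Lemma 3.1.** Suppose that, for one price $\Lambda$, a bounded measurable choice of actions $r(t)$ certifies all columns of a private mechanism $T$. Then $T$ is Blackwell optimal.

*Proof.* Let a private $T'$ dominate $T$, and couple them so that $\mathbb E[q_{T'}\mid T]=q_T$. Normalize all columns to have $X+W=1$. The expected profit of $r(T)$ at the column of $T'$ is
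$$\mathbb E\big[r_1(T)q_T+r_0(T)(1-q_T)\big]-\Lambda(c^{\rm tot})=0.$$
This profit is nonpositive, so it vanishes almost surely. Hence $q_{T'}=q_T$ almost surely. ∎

## 4 Cardinality of the Output Signal Set

**Theorem 4.1.** For all $\varepsilon>0$, $n\ge2$ and $m\ge2$,
$$\lfloor n/m^2\rfloor^m\le N_\varepsilon(n,m)\le(14m^2n)^m.$$
For any $\tau>0$, the lower bound holds with priors satisfying $|\mathbb P^j(s,y)/\mathbb P(s,y)-1|\le\tau$ for all $j,s,y$.

### 4.1 Geometric characterization and the upper bound

Let $\widehat{\mathcal C}$ be the cone of pairs $(L,c)$ satisfying (1). It is pointed, and all levels of a nonzero point are positive.

**Lemma 4.1.** Up to scaling, the extreme rays of $\widehat{\mathcal C}$ have at most $\binom H{m-1}$ level vectors, where $H=n\binom{2m+2}3$.

**Lemma 4.2.** For finite $\Theta$, a Blackwell-optimal mechanism has finitely many posteriors, each the posterior of an extreme ray of $\mathcal C$. There are a price and actions $r^v$, one for each of these posteriors $v$, such that $r^v$ certifies a column with posterior $v$. Moreover, $r^v_1$ is nondecreasing and $r^v_0$ is nonincreasing in $v$.

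Both proofs are in Appendix A.

*Proof of the upper bound in Theorem 4.1.* Write the profit of $r^v$ as $\sum_s(g_sx_s+h_sy_s)$. Then $g_s$ is nondecreasing and $h_s$ is nonincreasing in $v$. The set of maximizers over $P_s(L)$ depends only on $L$ and the signs of
$$g_s,\qquad h_s,\qquad \sigma_{sj}g_s-\rho_{sj}h_s\quad(0\le j\le d),\tag{2}$$
because these signs locate $(g_s,h_s)$ among the normals of the constraints. Each quantity in (2) is monotone in $v$. So at most $2n(m+2)+1$ sign patterns occur.

For each $v$, choose an extreme ray of $\widehat{\mathcal C}$ on which $r^v$ has zero profit, scaled so that $L_0=1$. Suppose $v$ and $v'$ have the same levels and sign pattern. The column chosen for $v$ then maximizes the profit of $r^{v'}$ over $\prod_sP_s(L)$. That maximum is zero, so $v=v'$. Thus
$$N_\varepsilon(n,m)\le\big(2n(m+2)+1\big)\binom H{m-1}.$$
Finally, $\binom H{m-1}\le(eH/(m-1))^{m-1}$, and both $eH/(m-1)$ and $2n(m+2)+1$ are at most $14m^2n$. ∎

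### 4.2 Encoding digits in the levels

For the lower bound we need a convex function with few terms that singles out many level vectors.

Fix an integer $M\ge1$ and put $B=2M+1$ and $R=B^d$. Choose nonempty digit sets $E_1,\dots,E_d\subseteq\{-M,\dots,0\}$, each of size at most $K$, and put $Z_i=B^{d-i}E_i$. For $\xi\in\mathbb R^d$, write $\xi_0=0$ and $z_i=\xi_i-\xi_{i-1}$. Define the *grid* and a penalty for leaving it:
$$\Xi=\{\xi:z_i\in Z_i\text{ for all }i\}\subset(-R/2,0]^d,\qquad \Delta(\xi)=\sum_i\operatorname{dist}(z_i,Z_i)^2.$$
A *hinge* is a function $\max\{\xi_i,\xi_j-b\}$ with $0\le i<j\le d$ and $-R/2<b\le0$.

**Lemma 4.3.** Let $D\ge R$. Let $Q=\sum_{i\le j}Q_{ij}z_iz_j$ satisfy $Q_{ij}-Q_{i,j+1}\ge1$ for $i\le j\le d$, where $Q_{i,d+1}=0$. Then there are a positive combination $G$ of at most $Kd(d+1)/2$ hinges and an affine function $a$ such that
$$G-a\ge Q+\Delta\ \text{ on }[-D,D]^d,\qquad G-a=Q\ \text{ on }\Xi.$$
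Their coefficients are bounded by a fixed polynomial in $D$ and $\max Q_{ij}$. For rational data they are computable in polynomial time.

The proof is in Appendix B. We will apply the lemma to the square of
$$J(\xi)=\sum_i3^{d-i}z_i=\sum_jk_j\xi_j,\qquad k_j\ge1,\quad\sum_jk_j=3^{d-1}.$$
The form $J^2$ has $Q_{ii}=9^{d-i}$ and $Q_{ij}=2\cdot3^{2d-i-j}$ for $i<j$, so it satisfies the hypothesis. On $\Xi$, the function $J$ is integer-valued and injective, since it reads the digits in base $3B$.

### 4.3 Realizing hinges by secrets

Put $\mu=(\lambda-1)/(4\lambda^2)$ and $D=3R/\mu$, and let $\eta>0$ be small. In this subsection $\eta\le R^{-C}$ suffices, with $C$ depending only on $\lambda$.

Each secret has an *offset* $v_s\in[-2R,2R]^{d+1}$ with $v_{s0}=0$. There are three kinds of secret.

- A *yellow secret* has $\rho_{sj}=1/(1+\eta v_{sj})$. Its value $q_s\in(0,1/2)$ is chosen later.
- A *white secret* has $\sigma_{sj}=1/(1+\eta v_{sj})$ and $q_s=(1+\lambda)\mu/2$.
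- A single *anchor* $w$ has $v_w=0$ and $q_w^j=\mu$ for all $j$.

The identity $q_s\rho_{sj}+(1-q_s)\sigma_{sj}=1$ fixes the remaining coefficients. All $\rho_{sj}$ and $\sigma_{sj}$ lie in $[1-D\eta,1+D\eta]$. All priors share the marginal $p$, which we specify by positive weights $\pi_s$. We use these weights in place of $p_s$ in $X$ and $W$, which does not affect posteriors.

*Normalize* a nonzero private column so that $\min_sl_{s0}=1$. It then has the levels
$$L_j=\min_sl_{sj}=1+\eta\xi_j,\qquad \xi_0=0,\quad\xi\in[-D,D]^d.$$

Call a column *pure* if $y_s=0$ for yellow secrets and $x_s=0$ for all other secrets. For a pure column, (1) says that the remaining entry of each cell lies between
$$\text{its floor }\ \max_j(1+\eta v_{sj})L_j\qquad\text{and its cap }\ \lambda\min_j(1+\eta v_{sj})L_j.$$
For $\xi\in[-D,D]^d$ the floor is strictly below the cap. The cone of pure private columns does not depend on the values $q_s$ that remain to be chosen.

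We use the following offsets, each shifted by a constant to make $v_{s0}=0$.

| Type | Offset before the shift | For $\xi\in\Xi$ |
|---|---|---|
| yellow, $\mathsf Y(i,j)$ | $-R$ at $i$; $R$ at $j$; $0$ elsewhere | cap attained at $i$, floor at $j$ |
| white, $\mathsf W(j)$ | $0$ at $j$; $-R$ elsewhere | floor attained at $j$ |
| white, $\mathsf W(i,j,b)$ | $0$ at $i$; $-b$ at $j$; $-R$ elsewhere | floor attained at $i$ or $j$ |

The last column holds because $\Xi\subset(-R/2,0]^d$. For the same reason, the anchor's floor on $\Xi$ is $L_0=1$.

Off the grid, keeping only the listed indices bounds a cap from above and a floor from below. In particular, the floor of $\mathsf W(i,j,b)$ is at least
$$1+\eta v_{si}+\eta\max\{\xi_i,\xi_j-b\}+O(RD\eta^2),$$
with equality on $\Xi$. One secret thus supplies one hinge.

Pure columns can be completed to a mechanism by two signals that reveal the state.

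**Lemma 4.4.** Let $c^1,\dots,c^k$ be pure private columns whose levels $L_0$ sum to $\mu$. For each yellow secret, set
$$q_s=\lambda\mu\min_j(1+\eta v_{sj})+\sum_ix_s^i.$$
Then adding an all-yellow column $c^+$ and an all-white column $c^-$ gives a private mechanism.

*Proof.* We have $0<q_s\le2\lambda\mu<1/2$. Put all remaining yellow mass in $c^+$. With every level equal to $\mu$, yellow secrets are at their caps and the anchor has width $\mu$. White secrets have width $(1+\lambda)\mu/2$, up to a factor $1\pm D\eta$. Hence $c^+$ is private.

The remaining white entries lie in $[1-2\lambda\mu,1]$, and $1-2\lambda\mu>1/\lambda$. So $c^-$ is private for small $\eta$. ∎

Appendix C completes the lower bound. As the action varies, the most profitable column passes near all $K^d$ grid points. Further secrets, which switch from floor to cap, make it do so $K$ times. This gives $K^{d+1}$ posteriors.

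## 5 Mechanism Design with a Binary Secret

Let $S\in\{s_0,s_1\}$. For privacy, a prior matters only through the point $\theta=(\theta_0,\theta_1)$ of its conditional probabilities of $Y=1$. Let the reference point $(q_0,q_1)$ satisfy
$$\lambda q_1<q_0<\frac{\lambda}{1+\lambda}.\tag{3}$$
If this is the only prior, the optimal structure is unique and has three signals [17, Theorem 5.1].

Fix $\delta\in(0,1)$ with $(1+\delta)\lambda q_1<q_0$. Let $\Theta$ be a closed disc centered at $(q_0,q_1)$, and define
$$A(b)=\max_{\theta\in\Theta}\frac{\theta_0/\lambda-b\theta_1}{1-\theta_1},\qquad b\in[1-\delta,1+\delta].$$
For a probability measure $\nu$ on this interval with mean $1$, define the mechanism $T_\nu$ as follows.

| $(S,Y)$ | Signal in $db$ | Signal $\bot$ |
|---|---|---|
| $(s_0,1)$ | $\nu(db)$ | $0$ |
| $(s_1,1)$ | $b\,\nu(db)$ | $0$ |
| $(s_1,0)$ | $A(b)\,\nu(db)$ | $1-\int A\,d\nu$ |
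| $(s_0,0)$ | $0$ | $1$ |

**Theorem 5.1.** Assume (3). For every sufficiently small positive radius, all the mechanisms $T_\nu$ are Blackwell optimal, and they are pairwise inequivalent. If $\nu$ is atomless, no private mechanism with countably many signals dominates $T_\nu$.

The proof is in Appendix D. It follows that no private mechanism is best for all decision makers. Also, $0<\mathbb P(Y=1\mid S=s_1,T=b)<1$, whereas with one prior every cell of an optimal structure has a single color [17, Lemma 4.1].

**Corollary 5.1.** For all $\varepsilon>0$ and $m\ge1$, we have $m-1\le N_\varepsilon(2,m)\le4m+4$.

## 6 Mechanism Design for Many Secrets

One decision maker never needs many signals. For finite $\Theta$, her problem is a linear program over the extreme rays of $\mathcal C$ with $2n$ equality constraints, so $2n$ signals suffice, as in [10, 12]. The difficulty lies in finding them. We show this for the quadratic utility used in [17].

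**Theorem 6.1.** Fix a rational $\lambda>1$. Consider the following problem, with input length $I$: given $m$ rational full-support priors and a rational threshold, decide whether some private mechanism has $\mathbb E(2q_T-1)^2$ at least the threshold.

1. The optimal utility can be computed in time $I^{O(m)}$.
2. The problem is NP-complete when $m$ is part of the input.
3. Under ETH, it cannot be solved in time $I^{o(m)}$.

The proof is in Appendix E. The reduction uses Lemma 4.3 to cancel the curvature of the utility at every grid point. What remains is a penalty that vanishes only when the digits solve an instance of $d$-SUM.

## 7 Conclusion

The linear signal bound of [17] is the first case of an $n^m$ law for a fixed number $m$ of priors. Its uniqueness theorem for a binary secret can fail under arbitrarily small uncertainty.

These results concern exact optimality. For quadratic utility, additive error $\gamma$ is attainable in time polynomial in $I$ and $1/\gamma$: replace the utility by the maximum of $O(\gamma^{-1/2})$ tangents, and solve a linear program with one signal per tangent. We leave open the precise dependence of $N_\varepsilon(n,m)$ on $m$, and the corresponding questions for $(\varepsilon,\delta)$-privacy.

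# Appendix

## A Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* On an extreme ray, each cell is a vertex of $P_s(L)$. Otherwise that cell could move in two opposite directions with $L$ fixed. So each secret has two tight constraints with independent normals in $(x_s,y_s)$, and these express its cell linearly in $L$.

Substitute these expressions into the other tight constraints. This gives homogeneous linear equations in $L$. They have rank $m-1$, since the tight constraints define a line. Up to scaling, each equation is the vanishing of the determinant formed by three of the $2m+2$ constraints of one secret. There are at most $H$ such equations, and $m-1$ of them determine the direction of $L$. ∎

*Proof of Lemma 4.2.* Let $c^1,\dots,c^k$ generate the extreme rays of $\mathcal C$, and let $V$ be the set of their posteriors. Using a triangulation of $\mathcal C$, split each column measurably into multiples of the $c^i$. Then merge all pieces on the same ray. The resulting private mechanism dominates the original, so it is equivalent to it and is Blackwell optimal. It is given by weights $\omega_i\ge0$ with $\sum_i\omega_ic^i=c^{\rm tot}$.

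For $v\in V$, put $U_v=|X-v(X+W)|$. On $V$, every convex function is an affine function plus a nonnegative combination of the functions $|q-v|$. Hence $\omega$ is Pareto optimal for the linear objectives $\sum_i\omega_iU_v(c^i)$, $v\in V$.

A Pareto optimum of finitely many linear objectives on a polyhedron maximizes a combination of them with strictly positive coefficients [9]. Let $U=\sum_vb_vU_v$ be such a combination. Linear programming duality gives a price with $\Lambda(c^i)\ge U(c^i)$, and equality whenever $\omega_i>0$. Since $U$ is sublinear, $\Lambda\ge U$ on $\mathcal C$.

Define $r^v$ by
$$r_1^vX+r_0^vW=\sum_{v'\in V}b_{v'}\operatorname{sgn}(v-v')\big(X-v'(X+W)\big),\qquad\operatorname{sgn}0=0.$$
This function is at most $U$. On a nonzero column, equality holds exactly when the posterior is $v$; necessity follows from the term $v'=v$. So $r^v$ certifies every used column with posterior $v$. The formula also gives the stated monotonicity. ∎

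## B Proof of Lemma 4.3

Let $\phi_i$ interpolate $z^2$ linearly between consecutive points of $Z_i$. Extend it with slope $-4D$ on the left and $4D$ on the right. It is convex, and
$$\phi_i(z)\ge z^2+\operatorname{dist}(z,Z_i)^2\qquad(|z|\le2D).\tag{4}$$
Indeed, between consecutive points $g<g'$ we have $\phi_i(z)-z^2=(z-g)(g'-z)$. Beyond an extreme point $g$, we have $z^2+(z-g)^2-g^2=2z(z-g)\le4D|z-g|$.

Let $\psi_i(y)=\max_{g\in Z_i}(2gy-g^2)$. For $|y|\le2D$, the function $\phi_i(z)-2zy$ attains its minimum on $Z_i$. This gives the Fenchel–Young inequality
$$2zy\le\phi_i(z)+\psi_i(y),\tag{5}$$
with equality when $z$ is a point of $Z_i$ nearest to $y$.

Put $M_{ij}=Q_{ij}-Q_{i,j+1}\ge1$. Summation by parts gives
$$Q=\sum_{i\le j}M_{ij}\,z_i(\xi_j-\xi_{i-1}).$$
Define
$$F=\sum_iM_{ii}\phi_i(z_i)+\sum_{i<j}\frac{M_{ij}}2\big(\phi_i(z_i)+\psi_i(\xi_j-\xi_{i-1})\big).$$
By (4) and (5), $F\ge Q+\Delta$ on $[-D,D]^d$.

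On $\Xi$, for $j>i$,
$$|\xi_j-\xi_i|\le M\sum_{h>i}B^{d-h}<B^{d-i}/2.$$
Points of $Z_i$ are at least $B^{d-i}$ apart. So $z_i$ is the point of $Z_i$ nearest to $\xi_j-\xi_{i-1}$, and $F=Q$ on $\Xi$.

For each pair $i\le j$, the function $F$ contains one convex piecewise linear function of $\xi_j-\xi_{i-1}$. That function has at most $K$ kinks, all in $(-R/2,0]$. Since $(\xi_j-\xi_i-b)_+=\max\{\xi_i,\xi_j-b\}-\xi_i$, we obtain $F=G-a$ in the required form. The bounds on the coefficients and the running time follow from these formulas. ∎

## C Proof of the Lower Bound in Theorem 4.1

Let $K=\lfloor n/m^2\rfloor$. We may assume $K\ge2$. Here $O(\cdot)$ refers to $\eta\to0$, with $\lambda,m,K$ fixed.

**Step 1: The instance.** Apply Lemma 4.3 with $M=K-1$, all $K$ digits, $D=3R/\mu$ and $Q=J^2$. Write $a(\xi)=a_0+\sum_ja_j\xi_j$.

Divide $[1,3/2]$ into $K$ equal pieces. Let $h$ be linear on each piece, with values alternating between $\pm(1+3\max_\Xi|J|)$ at the endpoints. Inside every piece, $h(r)/r$ takes all the values $2J(\xi^*)$, $\xi^*\in\Xi$.

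For $1\le j\le d$, put $f_j(r)=a_jr+k_jh(r)$ and write
$$f_j(r)=\sum_{\text{convex kinks }\alpha}\lambda\pi_{j\alpha}(r-\alpha)_+-\sum_{\text{concave kinks }\alpha}\pi_{j\alpha}(\alpha-r)_++\lambda\pi_j'(r-\alpha_j')-\pi_j''r.$$
All weights can be taken positive, with $|\alpha_j'|\le1/2$. Indeed, the last two terms can represent any affine function once $\pi_j'$ is large.

Create the following secrets. Each yellow secret also receives a number $\alpha_s$.

| Source | Type | Weight | $\alpha_s$ |
|---|---|---|---|
| convex kink $\alpha$ of $f_j$ | $\mathsf Y(j,0)$ | $\pi_{j\alpha}$ | $\alpha$ |
| concave kink $\alpha$ of $f_j$ | $\mathsf Y(0,j)$ | $\pi_{j\alpha}$ | $\alpha$ |
| each $j\ge1$ | $\mathsf Y(j,0)$ | $\pi_j'$ | $\alpha_j'$ |
| each $j\ge1$ | $\mathsf W(j)$ | $\pi_j''$ | |
| each hinge of $G$ | $\mathsf W(i,j,b)$ | its coefficient | |
| one heavy secret | $\mathsf Y(0,1)$ | $1/(\lambda\eta)$ | $0$ |
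| the anchor | | $1/\eta$ | |

There are at most $d(K+1)+Kd(d+1)/2+2\le Km^2$ secrets. Split a white secret into copies to reach exactly $n$.

**Step 2: The best pure columns.** For $r\in[1,3/2]$, define
$$\zeta(r)=\max_c\frac{\sum_{s\text{ yellow}}\pi_s(r-\alpha_s)x_s}{W(c)},$$
where $c$ ranges over nonzero pure private columns. Their cone is polyhedral, so $\zeta$ is convex and piecewise linear. Where $\zeta$ is differentiable, every maximizer has $X/W=\zeta'(r)$.

In a normalized column, the heavy secret has $x_s\le\lambda$ and the anchor has $y_w\ge1$. Both bounds are attainable together, and all other weights are $O(1)$. Hence $\zeta(r)=r+O(\eta)$.

Let
$$\Phi_r(c)=\sum_{s\text{ yellow}}\pi_s(r-\alpha_s)x_s-\zeta(r)W(c).$$
It is nonpositive on pure private columns and zero at maximizers. In a normalized column, bound the entries with positive coefficients by their caps and the others by their floors, using the indices listed in Section 4.3. The heavy secret and the anchor contribute at most $(r-\zeta(r))/\eta$, with no error term. We obtain
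$$\begin{aligned}\Phi_r(c)&\le C_{r,\eta}+\eta\Big(\sum_jf_j(r)\xi_j-rG(\xi)\Big)+O(\eta^2)\\&=C'_{r,\eta}+\eta r\Big(\frac{h(r)}rJ(\xi)-(G-a)(\xi)\Big)+O(\eta^2),\end{aligned}\tag{6}$$
where the constants do not depend on $c$. For each $\xi^*\in\Xi$, placing every entry at the relevant cap or floor attains (6) up to $O(\eta^2)$.

Fix one of the $K$ pieces and a point $\xi^*\in\Xi$. Choose $r$ in the interior of the piece such that $\zeta$ is differentiable at $r$ and $h(r)/r=2J(\xi^*)+O(\eta)$. Let $c_r$ be a normalized maximizer, with levels $1+\eta\xi$. Compare it with the column attaining (6) at $\xi^*$. Lemma 4.3 gives
$$\big(J(\xi)-J(\xi^*)\big)^2+\Delta(\xi)=O(\eta).$$
Thus $\xi$ is within $O(\sqrt\eta)$ of a grid point. Since $J$ is injective on the grid, that point is $\xi^*$ for small $\eta$.

**Step 3: The posteriors are distinct.** We have chosen $K\cdot K^d=K^m$ columns. Suppose two of them, chosen at $r\le r'$, have the same posterior. Then $\zeta'(r)=\zeta'(r')$, so $\zeta$ is affine on $[r,r']$ and $c_r$ is also a maximizer at $r'$.

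If $r$ and $r'$ lie in the same piece, the vector $\xi$ of $c_r$ is within $O(\sqrt\eta)$ of two different grid points. This is impossible for small $\eta$. Otherwise some yellow secret has $r<\alpha_s<r'$. Its entry in $c_r$ must then equal both its floor and its cap, which is also impossible.

Scale each chosen column by $\mu/K^m$ and apply Lemma 4.4. This fixes the priors and gives a private mechanism with at least $K^m$ distinct posteriors. Taking $D\eta\le\tau$ makes the priors as close as required.

**Step 4: Blackwell optimality.** Put
$$\Gamma=\lambda\sum_{s\text{ yellow}}\pi_s(4-\alpha_s)\min_j(1+\eta v_{sj}).$$
Set $\alpha_s=4$ for white secrets and $\alpha_w=4+\Gamma/\pi_w$. Use the price $\Lambda=\sum_s\pi_s\alpha_sx_s$.

*The action $(r,-\zeta(r))$ certifies $c_r$.* Its profit is $\Phi_r$ on pure columns. It therefore suffices to show that, at fixed levels, each impure cell can be replaced by a strictly more profitable pure cell.

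- For a yellow secret with $\alpha_s\le r$, the entry $x_s$ is at most the cap. Raise it to the cap and delete $y_s$.
- For a yellow secret with $\alpha_s>r$, the floor is at most $x_s+(1+O(\eta))y_s$ by (1). The pure cell at the floor is better, since $\alpha_s-r\le1/2$ and $\zeta(r)\ge1-O(\eta)$.
- For any other secret, the floor is at most $y_s+(1+O(\eta))x_s$. The pure cell at the floor is better, since $\alpha_s-r\ge5/2$ and $\zeta(r)\le3/2+O(\eta)$.

So all nonzero columns of zero profit are pure maximizers, and they share the odds $\zeta'(r)$.

*The action $(-1,0)$ certifies $c^-$.* Every $\alpha_s$ exceeds $-1$, so the profit is nonpositive and vanishes exactly when $X=0$.

*The action $(4,-1-\Gamma/\pi_w)$ certifies $c^+$.* All levels are at most $x_w+y_w$. The caps therefore give
$$\sum_{s\text{ yellow}}\pi_s(4-\alpha_s)x_s\le\Gamma(x_w+y_w).$$
Since $W\ge\pi_wy_w$, the profit is at most $-W$. At $c^+$ it equals $\Gamma\mu-\Gamma\mu=0$.

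Lemma 3.1 completes the proof. ∎

## D Proofs of Theorem 5.1 and Corollary 5.1

*Proof of Theorem 5.1.* As the radius tends to zero, $A(b)$ tends uniformly to $(q_0/\lambda-bq_1)/(1-q_1)\in(0,1)$. So $T_\nu$ is a mechanism.

Under a prior $\theta$, the signal $b$ has likelihoods $\theta_0$ and $(1-\theta_1)A(b)+\theta_1b$ with respect to $\nu$. Their ratio is at most $\lambda$ by the definition of $A$. It tends uniformly to $\lambda$, so it is also at least $1/\lambda$. The likelihood ratio of $\bot$ tends uniformly to $(1-q_0/\lambda)/(1-q_0)$, which lies in $(1,\lambda)$ by (3). Hence every $T_\nu$ is private for small radii.

Write a general column as $x_{s_i}=q_ib_i$ and $y_{s_i}=(1-q_i)a_i$, and use the price $\Lambda=b_1$. The action $(-1,0)$ certifies $\bot$.

For a signal $b$, let $\theta$ attain $A(b)$. It is the point where the line
$$\theta_0=\lambda\big((1-\theta_1)A(b)+\theta_1b\big)\tag{7}$$
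touches the disc. Define
$$\kappa^{-1}=\lambda\theta_1+\frac{\theta_0p_{s_1}q_1}{p_{s_0}q_0},\qquad r_1=\frac{\kappa\theta_0}{p_{s_0}q_0},\qquad r_0=-\frac{\kappa\lambda(1-\theta_1)}{p_{s_1}(1-q_1)}.$$
These depend continuously on $b$. The profit of this action is
$$\kappa\big[\theta_0b_0-\lambda(1-\theta_1)a_1-\lambda\theta_1b_1\big]+r_0p_{s_0}(1-q_0)a_0.$$
The bracket is nonpositive by privacy under $\theta$, and $r_0<0$. So the profit is nonpositive.

Suppose it vanishes on a nonzero private column. Then $a_0=0$. The bracket, viewed as a function of the prior, is affine, not identically zero, nonpositive on $\Theta$ and zero at $\theta$. The disc has only one supporting line at $\theta$. Hence $(b_0,a_1,b_1)$ is proportional to $(1,A(b),b)$. The action thus certifies the signal $b$, and Lemma 3.1 gives optimality.

The posterior odds at $b$ are
$$\frac{p_{s_0}q_0+p_{s_1}q_1b}{p_{s_1}(1-q_1)A(b)}.$$
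They increase strictly in $b$, because $A$ is decreasing. So the law of the posterior determines $\nu$. If $\nu$ is atomless, this law is not carried by a countable set. By optimality, any dominating private mechanism has the same law. ∎

*Proof of Corollary 5.1.* The cone $\mathcal C\subset\mathbb R^4$ is defined by $2m+4$ inequalities. Its cross-section is a polytope of dimension at most three, with at most $2(2m+4)-4$ vertices by Euler's formula. Lemma 4.2 gives the upper bound.

For the lower bound, assume $m\ge3$. Take a small disc and a measure $\nu$ with $m-2$ support points. The corresponding lines (7) are distinct tangents, with bounded slopes. Over the $\theta_1$-range of the disc, their lower envelope has $m-2$ edges.

Replace the disc by the $m-1$ vertices of this envelope together with the center, keeping the same values $A(b)$. These $m$ priors lie on or below all the lines, and they approach the center as the radius shrinks. So the privacy argument still applies.

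The privacy inequalities extend by linearity to the convex hull of the priors. Each tangency point is interior to an edge of that hull, so its supporting line is unique. The same certificates therefore work, and $T_\nu$ is Blackwell optimal with $m-1$ distinct posteriors. ∎

## E Proof of Theorem 6.1

### E.1 The algorithm

The utility of a column is the sublinear function $U=(X-W)^2/(X+W)$. The problem is a linear program over the extreme rays of $\mathcal C$, which have polynomial bit length. A basic optimal solution uses at most $2n$ rays, so the decision problem is in NP.

The dual minimizes $\Lambda(c^{\rm tot})$ subject to $\Lambda\ge U$ on $\mathcal C$. One can optimize over a rational polyhedron whose constraints have polynomial bit length with polynomially many calls to a separation routine [7]. It remains to give that routine.

Suppose $U(c)>\Lambda(c)$ for some private $c$. An action tangent to $U$ at $c$ has positive profit at $c$, and hence on an extreme ray of $\widehat{\mathcal C}$. The levels $L$ of that ray belong to the list constructed in Lemma 4.1. Any maximizer of this action's profit over $\prod_sP_s(L)$ violates the dual constraint.

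The set of such maximizers depends only on the signs (2). These signs are determined by an arrangement of at most $n(m+2)$ lines in the plane of actions. Enumerate its faces and the feasible level vectors in the list. For each pair, compute one maximizing vertex and test whether $U>\Lambda$ there. This takes time $I^{O(m)}$.

### E.2 The reduction

In $d$-SUM we are given $d\ge2$ lists of integers and ask whether one entry from each can be chosen with sum zero. With $d$ in the input, this contains Subset Sum and is NP-hard. Under ETH, instances with $K$ numbers of $O(d\log K)$ bits and $d<K^{0.99}$ cannot be solved in time $K^{o(d)}$ [14]. Parts 2 and 3 therefore follow from a polynomial-time reduction with $m=d+1$.

First make the lists symmetric. Let $b$ be an integer exceeding $d$ times the largest absolute entry. Replace each entry $e$ by $\pm(e+b)$ in the first $d-1$ lists, and by $\pm(e-(d-1)b)$ in the last. A zero sum must use the same sign throughout, so the answer is unchanged.

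Choose an even $M$ such that all entries lie in $[-M/2,M/2]$. Subtract $M/2$ to obtain the digit sets $E_i$. Put
$$P(\xi)=\Big(\sum_i\frac{z_i}{B^{d-i}}+\frac{dM}2\Big)^2,$$
and let $\bar\xi$ be the point with $z_i=-B^{d-i}M/2$.

The quadratic coefficients of $P$ lie in $(0,2]$. So Lemma 4.3, with $D=3R/\mu$, applies to $3J^2$ plus the quadratic part of $P$. After adjusting the affine function, $\Psi=G-3J^2-a$ satisfies $\Psi\ge P+\Delta$ on $[-D,D]^d$ and $\Psi=P$ on $\Xi$. There are two cases.

- In a yes-instance, a solution and its negation give two grid points with $\Psi=0$ and midpoint $\bar\xi$.
- In a no-instance, rounding each $z_i$ to $Z_i$ gives $\sqrt P+\sum_i\operatorname{dist}(z_i,Z_i)\ge1$. By Cauchy–Schwarz, $\Psi\ge1/m$ throughout $[-D,D]^d$.

From here on, $O(\cdot)$ hides a power of $R$ whose exponent depends only on $\lambda$. Take $\eta=R^{-C}$ for a sufficiently large integer $C=C(\lambda)$. All numbers in the instance then have polynomial bit length.

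**The priors.** Put $\kappa=1/(2\cdot3^{d-1})$ and $\beta=\kappa^2/9$. Let $A_0=1/2$ and $A_j=\kappa k_j$ for $j\ge1$, so that $\sum_{j\ge1}A_j=1/2$. Create these secrets.

- Yellow secrets $h_0$ of type $\mathsf Y(0,1)$ and $h_j$ of type $\mathsf Y(j,0)$ for $j\ge1$. With $\lambda_j=\lambda(1+\eta v_{h_j,j})$, give $h_j$ the weight $A_j/\lambda_j$ and set $q_{h_j}=\lambda_j\mu(2+\eta\bar\xi_j)$, for $0\le j\le d$.
- For each $j\ge1$, a white secret $s$ of type $\mathsf W(j)$ and weight $A_j/(1+\eta v_{sj})$.
- For each hinge of $G$ with coefficient $\omega$, the corresponding white secret, with weight $\beta\eta\omega$.
- The anchor, with weight $3/2$.

Write $\hat x_j=x_{h_j}/\lambda_j$. Every private column has $\hat x_j\le L_j$.

Define the *loss* of a column by
$$\mathcal L(X,W)=\frac{XW}{X+W}=\min_{0\le t\le1}\big[(1-t)^2X+t^2W\big].$$
The expected utility of a mechanism is $1-4(\text{total loss})/\sum_s\pi_s$.

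**Expanding the loss.** For levels $L=1+\eta\xi$, evaluate the yellow secrets' caps and all other floors using only the indices listed in Section 4.3, and index $0$ for the anchor. This gives the masses
$$\bar X=1+\eta\kappa J,\qquad\bar W=2+\eta\kappa J+\beta\eta\Omega+\beta\eta^2G+O(\eta^3),$$
where $\Omega=O(1)$ does not depend on $\xi$. On $\Xi$, these are the masses of a pure private column. Use the identity
$$\mathcal L(X,W)=\frac{4X+W}9-\frac{(2X-W)^2}{9(X+W)}.$$
We have $2\bar X-\bar W=\eta(\kappa J-\beta\Omega)+O(\eta^2)$ and $\bar X+\bar W=3+O(\eta)$. Up to $O(\eta^3)$, the non-affine part of the loss is therefore $\beta\eta^2(G-3J^2)/9$. Collecting the affine terms gives
$$\mathcal L(\bar X,\bar W)=\sum_{j=0}^d\gamma_jL_j+\frac{\beta\eta^2}9\Psi(\xi)+O(\eta^3),\tag{8}$$
with computable rational numbers $\gamma_0=7/18+O(\eta)$ and $\gamma_j=5A_j/9+O(\eta)$ for $j\ge1$. Put
$$V=\mu\sum_j\gamma_j(1+\eta\bar\xi_j),\qquad\delta=\frac{\beta\eta^2}{18m}.$$
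We ask whether the total loss can be at most $V+\mu\delta/2$.

**Yes-instances.** Take the columns of the two grid points, each scaled by $\mu/2$. Our values $q_{h_j}$ are exactly those of Lemma 4.4. The two completing columns have zero loss. By (8), the total loss is $V+O(\eta^3)<V+\mu\delta/2$.

**No-instances.** Let $\gamma_0'=\gamma_0+\delta$, let $\gamma_j'=\gamma_j$ for $j\ge1$, and let $\gamma=\sum_j\gamma_j'=2/3+O(\eta)$. The price
$$\Lambda=\sum_j\gamma_j'\hat x_j-\gamma x_w$$
has $\Lambda(c^{\rm tot})=V+\mu\delta$. It suffices to prove $\mathcal L\ge\Lambda$ on $\mathcal C$. So we show, for each normalized private column and each $t\in[0,1]$, that
$$\begin{aligned}\mathcal E={}&\sum_j\big[(1-t)^2A_j-\gamma_j'\big]\hat x_j+\big[\tfrac32(1-t)^2+\gamma\big]x_w+\tfrac32t^2y_w\\&+\sum_{s\text{ white}}\pi_s\big[(1-t)^2x_s+t^2y_s\big]\end{aligned}$$
is nonnegative.

*Case $t\le0.1$.* All coefficients are nonnegative, since $0.81>7/9$.

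*Case $t\ge0.7$.* Here $\frac32t^2>\gamma$. The anchor contributes at least $\gamma(x_w+y_w)\ge\sum_j\gamma_j'\hat x_j$, because $\hat x_j\le L_j\le x_w+y_w$.

*Case $0.3\le t\le0.4$.* Each $\hat x_j$ has a negative coefficient, so replacing it by $L_j$ does not increase $\mathcal E$. Since $(1-t)^2>2t^2$, neither does replacing every other cell by the pure cell at its floor. Thus
$$\mathcal E\ge(1-t)^2\bar X+t^2\bar W-\sum_j\gamma_j'L_j\ge\frac{\beta\eta^2}{9m}-\delta-O(\eta^3)>0,$$
by (8) and $\Psi\ge1/m$.

*The remaining $t\in[0.1,0.7]$.* Every cell has $x_s+y_s\ge1$, and the anchor's smaller coefficient is $\frac32t^2$. So $\mathcal E\ge g(t)-O(\eta)$, where
$$g(t)=\tfrac12\min\{0,(1-t)^2-\tfrac79\}+\tfrac12\min\{0,(1-t)^2-\tfrac59\}+\tfrac32t^2+\tfrac12\min\{t^2,(1-t)^2\}.$$
On $[0.1,0.3]$,
$$g(t)=\min\big\{2t^2,\ \tfrac52(t-\tfrac15)^2+\tfrac1{90},\ 3(t-\tfrac13)^2\big\}\ge\tfrac1{300}.$$
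On $[0.4,0.7]$,
$$g(t)=\min\big\{3(t-\tfrac13)^2,\ 3(t-\tfrac12)^2+\tfrac1{12}\big\}\ge\tfrac1{75}.$$

Hence $\mathcal E\ge0$ in every case. In a no-instance, every private mechanism has total loss at least $V+\mu\delta$, which exceeds the threshold. ∎
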